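# Information Does Not Decide Recovery: Category Structure Under Gradient Flow with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

During language-model pretraining, the share of feature variance between token categories has been observed to overshoot, decay, and partly recover. The recovery has been attributed to the information that categories carry. We test this account for cross-entropy gradient flow with unconstrained features, started from linearly independent vectors, so that the width is at least the number of tokens plus contexts. For every finite language, the share tends to one exactly when the next-token supports partition the vocabulary into two or more unions of categories. Its odds never grow faster than $\log t$. For such block languages, given positive conditional information and equally frequent tokens (or frequency-normalized training), all three phases occur from a small initialization of squared scale $\varepsilon$. The odds rise to a power of $1/\varepsilon$, fall to $O(\log^4(1/\varepsilon))$, and then diverge. Information does not decide the last phase. We construct two arbitrarily close languages with identical entropies. From the same small orthogonal initialization, one peaks once and declines forever, while the other recovers at the maximal logarithmic rate.

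## 1 Introduction

In classification, late training simplifies geometry: features collapse onto their class means (Papyan et al., 2020). Abrahao (2026) reports a less tidy history for language models. On Pythia and OLMo-2 checkpoints, the share of variance between token categories rises sharply, falls for a long stretch, and in most model sizes climbs again. Earlier work on synthetic languages found only the first two movements (Zhao et al., 2026). Abrahao attributes the third to information: categories keep carrying it, so their geometry should not keep dissolving. This account is offered as consistent with the measurements, without a proof.

We ask how far it can be strengthened in the unconstrained features model (UFM). The trajectory can be made a theorem, for a class of languages with no symmetry. The explanation cannot. Conditional information produces the decay, but no function of the entropies of context, token, and category can predict whether a recovery follows.

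The mechanism comes from zeros. Ruling a token out requires a logit gap that grows forever, whereas matching a positive probability requires a finite one. Suppose a context rules out whole categories and leaves every token of its own category possible. Then the within-category logit gaps converge while the category gaps keep growing. Entropies are continuous in the probabilities and cannot tell a zero from a very small number.

**Contributions.**

1. **The ending.** We characterize the languages whose category share tends to one, and prove a logarithmic speed limit for every language (Theorem 1).
2. **The trajectory.** We prove overshoot, decay, and recovery from small initialization for block languages with positive conditional information, when tokens are equally frequent or training is frequency-normalized (Theorem 2). The main tool is an $O(\log^2(1/\varepsilon))$ bound on the time needed to fit any language to fixed accuracy (Proposition 1).
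3. **A counterexample.** From orthogonal initialization, two languages with identical entropies have opposite endings, and one attains the speed limit (Theorem 3).

**What is proved and what is left open.** All statements concern the flow (1) under Assumption 1. We make no new measurements. For general block languages, we bound the late odds between constant multiples of $\sqrt{\log t}$ and $\log t$. We obtain the exact rate only for the family of Section 5.

## 2 Measuring the category share along gradient flow

**Setup.** A *language* has $C$ tokens and $N$ contexts. Context $i$ has probability $\pi_i>0$ and next-token distribution $p_i$. Its *support* is $\{c:p_i(c)>0\}$. Every token has positive marginal $\bar p_c=\sum_i\pi_ip_i(c)$. The tokens are partitioned into categories $S_1,\dots,S_K$, with $K<N$.

Fix a positive probability vector $\nu$ on tokens. The model has head rows $w_c\in\mathbb R^d$ and features $h_i\in\mathbb R^d$, and predicts $q_i(c)\propto\nu_c\exp(w_c^\top h_i)$. Its excess cross-entropy is $\ell=\sum_i\pi_i\,\mathrm{KL}(p_i\|q_i)$. Training follows

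$$
\dot w_c=\frac1{\nu_c}\sum_i\pi_i\big(p_i(c)-q_i(c)\big)h_i,\qquad
\dot h_i=\sum_c\big(p_i(c)-q_i(c)\big)w_c. \tag{1}
$$

For uniform $\nu$ and $\pi$, this is ordinary gradient flow after rescaling time, $w$, and $h$ by constants. The choice $\nu=\bar p$ adds a fixed unigram bias and divides each token's step by its frequency. We call it *frequency-normalized*.

**Assumption 1 (Full-rank start).** The $C+N$ vectors $w_c(0),h_i(0)$ are linearly independent.

A Gaussian initialization satisfies this almost surely when $d\ge C+N$.

**The share and its odds.** Draw a context and its next token, and let $k$ be the token's category. Write $T$ for the total variance of $h_i$ and $B$ for the total variance of $\mathbb E[h_i\mid k]$. Abrahao's between-category share is $B/T$. We use its *odds*

$$
\Omega=B/U,\qquad U=T-B,
$$

which rise and fall with the share. The law of total variance gives

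$$
T=\tfrac12\sum_{i,j}\pi_i\pi_j\|h_i-h_j\|^2,\qquad
U=\tfrac12\sum_{i,j}\omega_{ij}\|h_i-h_j\|^2, \tag{2}
$$

where $\omega_{ij}=\sum_k\pi_ip_i(S_k)\,\pi_jp_j(S_k)/\bar p(S_k)$. Call distinct contexts *linked* if $\omega_{ij}>0$, that is, if both can precede a common category. A linked pair exists because $N>K$.

**Matrix form.** Let $W$ have rows $\sqrt{\nu_c}\,w_c^\top$ and let $H$ have rows $\sqrt{\pi_i}\,h_i^\top$. Stack them into a matrix $\Theta$ with $n=C+N$ rows. The loss is a convex function of $Z=WH^\top$ with bounded gradient and Hessian. Put $G=-\nabla_Z\ell$, so that $G_{ci}=\sqrt{\pi_i/\nu_c}\,(p_i(c)-q_i(c))$. Then (1) reads

$$
\dot\Theta=M\Theta,\qquad M=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad -\dot\ell=\|\dot\Theta\|_F^2. \tag{3}
$$

Since $M$ is bounded, the solution exists for all time. We write

$$
R=\|\Theta\|_F^2,\qquad g=\|G\|_F,\qquad u=\sum_i\pi_i\sum_{c:\,p_i(c)=0}q_i(c).
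$$

Thus $T\le R$, and $u$ is the probability given to impossible tokens. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants independent of $t$.

**Lemma 1 (Invariants and the loss).** [PROVED] *Under Assumption 1:*

*(i) $\det(\Theta\Theta^\top)$ is constant.*

*(ii) For some $\mu>0$, $HH^\top\succeq\mu I$ at all times. Hence $\|\dot\Theta\|_F^2\ge\mu g^2$ and $U\gtrsim1$.*

*(iii) $q_i(c)\gtrsim1$ whenever $p_i(c)>0$. Moreover, $u\le\ell\le u+O(g^2)$ and $\ell\lesssim g$. These constants depend on the initialization only through an upper bound on $\ell(0)$.*

*Proof.* (i) Since $\operatorname{tr}M=0$, the propagator of (3) has determinant one.

(ii) Differentiation shows that $H^\top H-W^\top W$ is constant. By Assumption 1, there is an $N$-dimensional subspace on which $W(0)$ vanishes and $H(0)$ is injective. On it, $\|H(t)x\|^2\ge\|H(0)x\|^2\ge\mu\|x\|^2$, which bounds the $N$-th singular value of $H(t)$. The consequences follow from $\dot W=GH$ and from (2).

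(iii) The cross-entropy never increases, which gives the lower bound on $q_i(c)$. Also,

$$
\ell-u=\sum_i\pi_i\sum_{c:\,p_i(c)>0}\Big[p_i(c)\log\frac{p_i(c)}{q_i(c)}-p_i(c)+q_i(c)\Big].
$$

Each bracket lies between $0$ and $(p_i(c)-q_i(c))^2/q_i(c)$. Finally, $u\lesssim g\lesssim1$. ∎

## 3 Theory: which languages recover fully

A *block language* is one whose distinct supports partition the vocabulary into at least two blocks, each a union of categories. Equivalently, linked contexts always have equal supports, and some support is not the whole vocabulary. In the basic example, the context determines the category and gives all of its tokens positive probability. Sizes, masses, and within-category conditionals are otherwise arbitrary.

**Theorem 1 (The ending).** [PROVED] *Take any language, any $\nu$, and any initialization satisfying Assumption 1. As $t\to\infty$, with constants depending on these data:*

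*(a) $\Omega(t)\lesssim\log t$.*

*(b) For a block language, $\Omega(t)\gtrsim\sqrt{\log t}$, so the share tends to one.*

*(c) For every other language, $\Omega(t)$ is bounded.*

Part (a) is a lower bound on training time: reaching a share of $1-\delta$ takes time exponential in $1/\delta$. The proof rests on one estimate, in which $\Lambda=\log(1/\ell)$.

**Lemma 2 (Late-time growth).** [PROVED; Appendix A.1] *Under Assumption 1, if some support is not the whole vocabulary, then for large $t$,*

$$
R\asymp\Lambda\asymp\log t,\qquad \int_0^tg\lesssim\sqrt{\log t}.
$$

*Proof of Theorem 1.* Suppose first that every support is the whole vocabulary. Then $u=0$, so Lemma 1 gives $\ell\lesssim g^2\lesssim-\dot\ell$, and $\ell$ decays exponentially. Since $\int_t^{t+1}\|\dot\Theta\|_F\le\sqrt{\ell(t)}$, the norm $R$ is bounded. So is $\Omega\le R/U$.

Otherwise Lemma 2 applies, and $\Omega\le R/U\lesssim\log t$. This proves (a). For the other parts, we examine pairs of contexts.

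*Equal supports.* The quantities $w_c^\top(h_i-h_j)$ and $\log(q_i(c)/q_j(c))$ differ by a constant independent of $c$. Therefore

$$
\tfrac12\tfrac{d}{dt}\|h_i-h_j\|^2=\sum_c\big[(p_i-q_i)(c)-(p_j-q_j)(c)\big]\log\frac{q_i(c)}{q_j(c)}. \tag{4}
$$

On the common support the logarithm is bounded, so those terms total $O(g)$. Each remaining term equals $-(q_i(c)-q_j(c))\log(q_i(c)/q_j(c))\le0$. Lemma 2 now gives $\|h_i-h_j\|^2\lesssim\sqrt{\log t}$.

*Different supports.* After possibly swapping $i$ and $j$, choose $c$ with $p_i(c)>0=p_j(c)$, and $c'$ with $p_j(c')>0$. By Lemma 1(iii),

$$
(w_c-w_{c'})^\top(h_i-h_j)=\log\frac{q_i(c)\,q_j(c')}{q_i(c')\,q_j(c)}\ge\Lambda-O(1).
$$

Hence $\|h_i-h_j\|^2\gtrsim\Lambda^2/R\gtrsim\log t$.

In a block language, every linked pair has equal supports and some other pair does not. By (2), $U\lesssim\sqrt{\log t}$ and $T\gtrsim\log t$, proving (b). In the remaining case, some linked pair has different supports. Then $U\gtrsim\log t\gtrsim T$, proving (c). ∎

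## 4 Dynamics: overshoot and decay come first

Theorem 1 would allow the share to rise monotonically. We now show that from a small start it does not. Let $\Theta(0)=\sqrt\varepsilon\,\Theta_0$, where $\Theta_0$ is any fixed matrix of full row rank. In this section, constants are also independent of $\varepsilon$.

**Theorem 2 (Three phases).** [PROVED] *Take a block language with $I(\mathrm{token};\mathrm{context}\mid\mathrm{category})>0$, and let $\nu=\bar p$. There are $\rho<1$ and $A>0$ such that, for all sufficiently small $\varepsilon$:*

*(a) (Overshoot.) $\Omega(0)$ is independent of $\varepsilon$, while $\Omega(t_1)\gtrsim\varepsilon^{-(1-\rho)/2}$ at $t_1=\frac14\log(1/\varepsilon)$.*

*(b) (Decay.) $\Omega(t_2)\lesssim\log^4(1/\varepsilon)$ at $t_2=A\log^2(1/\varepsilon)$.*

*(c) (Recovery.) $\Omega(t)\to\infty$ as $t\to\infty$.*

The difficulty is (b). After the overshoot, the flow may linger near low-rank configurations while its norm grows. We must show that it learns the within-category conditionals before the categories run too far ahead. The next result does this without identifying those configurations.

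**Proposition 1 (Fitting time).** [PROVED] *For every language, every $\nu$, and every $\delta>0$, there is $A$ such that $\ell(A\log^2(1/\varepsilon))\le\delta$ for all sufficiently small $\varepsilon$.*

*Proof.* We show that $M$ has a finite budget for change, and must keep spending it while the loss exceeds $\delta$. First, (3) and Cauchy–Schwarz give $\|\Theta(t)-\Theta(0)\|_F^2\le t\,\ell(0)$, so

$$
R(t)\lesssim1+t. \tag{5}
$$

*The budget.* Differentiating (3) gives

$$
\tfrac12\tfrac d{dt}\|\dot\Theta\|_F^2=\langle\dot\Theta,M\dot\Theta\rangle+\langle\dot G,\dot Z\rangle.
$$

Here $\dot G=-(\nabla_Z^2\ell)\dot Z$, and the Hessian is positive semidefinite and bounded. Thus $-\langle\dot G,\dot Z\rangle\gtrsim\|\dot G\|_F^2$. Integrating, and using the boundedness of $M$,

$$
\int_0^\infty\|\dot M\|_{\rm op}^2\,dt\lesssim\|\dot\Theta(0)\|_F^2+\ell(0)\lesssim1. \tag{6}
$$

*The spending.* Suppose $\ell>\delta$ on $[0,t_*]$, where $t_*\le1/\varepsilon$. By Lemma 1(iii), the top eigenvalue $\|G\|_{\rm op}$ of $M$ is at least $3\gamma$ there, for a constant $\gamma>0$. Put $\tau=(2n/\gamma)\log(1/\varepsilon)$. We claim that on each window $[s,s+\tau]\subset[0,t_*]$, the difference $E(t)=M(t)-M(s)$ somewhere exceeds $\gamma/(2n)$ in operator norm.

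Suppose not. Choose $\kappa\in[\gamma,2\gamma]$ at distance at least $\gamma/(2n)$ from all $n$ eigenvalues of $M(s)$. Let $\dot x=Mx$, with $x(s)$ a unit top eigenvector of $M(s)$. Set $y=(M(s)-\kappa I)x$ and $\varphi=x^\top y$. Then $\|y\|\ge\gamma\|x\|/(2n)\ge\|Ex\|$, so

$$
\dot\varphi=2\kappa\varphi+2\|y\|^2+2y^\top Ex\ge2\kappa\varphi.
$$

Since $\varphi(s)\ge\gamma$, the propagator $\Phi$ over the window satisfies $\|\Phi\|_{\rm op}^2\gtrsim e^{2\gamma\tau}=\varepsilon^{-4n}$.

By Lemma 1(i) and (5), the least eigenvalue of $\Theta(s)\Theta(s)^\top$ is at least $\det(\varepsilon\Theta_0\Theta_0^\top)/R(s)^{n-1}\gtrsim\varepsilon^{2n-1}$. Therefore

$$
R(s+\tau)=\|\Phi\Theta(s)\|_F^2\gtrsim\varepsilon^{-2n-1}.
$$

This contradicts (5) for small $\varepsilon$, and proves the claim.

By Cauchy–Schwarz, each window contributes at least $\gamma^2/(4n^2\tau)$ to (6). There can be only $O(\tau)$ disjoint windows, so $t_*\lesssim\tau^2$. Taking $t_*=A\log^2(1/\varepsilon)$ with $A$ large gives a contradiction. Since $\ell$ is nonincreasing, the result follows. ∎

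*Proof of Theorem 2.* (a) The odds are scale invariant, so $\Omega(0)$ is independent of $\varepsilon$. Let $G_0,M_0$ be the values of $G,M$ at $Z=0$. For $b_i=\sqrt{\pi_i}\,\phi(i)$, the identity $\nu=\bar p$ gives

$$
\|G_0b\|^2=\operatorname{Var}\big(\mathbb E[\phi(i)\mid c]\big)\le\mathbb E\,\phi(i)^2=\|b\|^2.
$$

Equality holds exactly when $\phi$ has mean zero and is determined by the token. In a block language, these are the mean-zero functions of the block, and nonzero ones exist. So $M_0$ has norm and top eigenvalue one, and its other eigenvalues are at most some $\rho\in[0,1)$.

Let $\Pi$ project onto the top eigenspace. The features encoded by $\Pi\Theta_0$ have mean zero and are constant on blocks. They are nonzero because $\Theta_0$ has full row rank. They therefore have $U=0$ and $T>0$.

For some constant $a$, we have $\|M-M_0\|_{\rm op}\le aR$. Hence $\dot R\le2(1+aR)R$, which integrates to $R/(1+aR)\le R(0)e^{2t}$. Thus $R\lesssim\varepsilon e^{2t}$ on $[0,t_1]$. Duhamel's formula gives

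$$
\|\Theta(t_1)-e^{t_1M_0}\Theta(0)\|_F\le\int_0^{t_1}e^{t_1-s}\,aR(s)^{3/2}\,ds\lesssim\varepsilon^{3/2}e^{3t_1}.
$$

Consequently,

$$
\frac{\Theta(t_1)}{\sqrt\varepsilon\,e^{t_1}}=\Pi\Theta_0+O\big(\varepsilon^{(1-\rho)/4}\big).
$$

These rescaled features have $T\gtrsim1$ and $U\lesssim\varepsilon^{(1-\rho)/2}$, proving (a).

(b) Positive conditional information provides linked contexts with $p_i\ne p_j$. By Pinsker's inequality, there is $\delta>0$ such that $\ell\le\delta$ forces $\|q_i-q_j\|_1\gtrsim1$. Take $A$ from Proposition 1. Softmax is Lipschitz, so at time $t_2$,

$$
1\lesssim\|q_i-q_j\|_1\lesssim\sqrt R\,\|h_i-h_j\|.
$$

Hence $U\gtrsim1/R$, and (5) gives $\Omega\lesssim R^2\lesssim\log^4(1/\varepsilon)$.

(c) This is Theorem 1(b). ∎

**Remark 1 (What conditional information does).** Suppose the blocks are the categories and the conditional information is zero. Linked contexts then have identical conditionals, so every term of (4) is nonpositive and $U$ remains $O(\varepsilon)$. The argument for (b), applied to contexts in different blocks, gives $T\gtrsim1/R$ at $t_2$. The odds there are still $\gtrsim1/(\varepsilon\log^2(1/\varepsilon))$. Conditional information is thus responsible for the decay in (b), in keeping with Abrahao's reading of that phase.

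## 5 Twin languages: the same information, opposite endings

Index both tokens and contexts by $\{1,\dots,K\}\times\mathbb Z_m$, with uniform $\pi$ and $\nu$. A token's category is its first coordinate. A probability vector $f$ on $\mathbb Z_m$ defines a language: context $(k,a)$ is followed by token $(k,a+b)$ with probability $f(b)$.

Token and context are each uniform, and each determines the category. Their joint entropy is $\log(Km)+\mathsf H(f)$, where $\mathsf H$ denotes Shannon entropy. Every entropy and conditional mutual information among the three variables therefore depends on $f$ only through $\mathsf H(f)$.

We start from mutually orthogonal vectors $w_c,h_i$ of squared norm $\varepsilon$. Their Gram matrix is the infinite-width limit of that of an $\mathcal N(0,\varepsilon I/d)$ initialization.

**Theorem 3 (Twin languages).** [PROVED; Appendix A.2] *Fix $K\ge2$ and a prime $m\ge7$ with $m\equiv3\pmod4$. Use the orthogonal initialization with $\varepsilon$ sufficiently small.*

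*(a) Let $f$ be uniform on the nonzero squares modulo $m$. Then $\Omega$ increases strictly from $\frac{K-1}{K(m-1)}$ to a single peak. Afterwards it decreases strictly, with limit $\frac{K-1}{K\sqrt{m+1}}$.*

*(b) For every strictly positive probability vector $f'$,*

$$
\lim_{t\to\infty}\frac{\Omega(t)}{\log t}
=\frac{(K-1)\,m}{K\sum_{\chi\ne1}\sqrt{\big|\sum_b\chi(b)\log f'(b)\big|^2+\varepsilon^2}}>0,
$$

*where $\chi$ ranges over the characters of $\mathbb Z_m$.*

*(c) There are strictly positive $f'$ arbitrarily close to $f$ with $\mathsf H(f')=\mathsf H(f)$.*

Both languages carry $\log K$ nats of category information and the same conditional information, yet only one recovers. Part (b) also shows that Theorem 1(a) is sharp. In that example, doubling the late odds requires roughly squaring the training time.

**Corollary 1 (Deep and stable troughs).** [PROVED] *For every $\delta\in(0,\frac12)$, there are a language, an initialization, and four successive times at which the share is below $\delta$, above $1-\delta$, below $\delta$, and above $1-\delta$. These inequalities survive sufficiently small changes to the conditionals and initialization, and sufficiently small weight decay.*

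*Proof.* Take $m$ with $(m+1)^{-1/2}<\delta$. By Theorem 3(a), the share for $f$ starts below $\delta$ and has a limit below $\delta$. Appendix A.2 shows that its peak tends to one as $\varepsilon\to0$. This gives the first three times. Solutions depend continuously on their data over bounded time intervals, so a nearby positive $f'$ satisfies the same three inequalities. Theorem 3(b) supplies the fourth. The same continuity gives stability. ∎

If the perturbation makes every token possible in every context, Theorem 1(c) keeps the share away from one. The recovery is then partial.

## 6 Related work

**Transient structure.** The three-phase observation is due to Abrahao (2026). Zhao et al. (2026) study semantic geometry that appears and then dissolves. Yang et al. (2026) solve the dynamics of an abstraction score and give conditions under which it peaks once and then declines. Coarse-to-fine learning in linear networks goes back to Saxe et al. (2019), and Theorem 2(a) uses the familiar early spectral phase (Stöger and Soltanolkotabi, 2021). We know of no earlier proof of the three-phase trajectory.

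**Supports in next-token prediction.** The closest theory is that of Zhao et al. (2024). Along the vanishing-regularization path of the soft-label UFM, they show that the dominant logit component is governed by supports, and that contexts with equal supports collapse in direction. The role of supports is their insight. Theorem 1 proves such a collapse along the training trajectory, with a rate and a converse. Thrampoulidis (2024) analyzes gradient descent with the features held fixed.

**Tools for gradient flow.** The conservation law in Lemma 1 is standard (Du et al., 2018), as is its use for convergence rates (Min et al., 2021). Lemma 2 adapts the normalized-margin argument of Lyu and Li (2020) to soft labels. Proposition 1 is related to the improve-or-localize principle of Jin et al. (2018). We localize the logit gradient, because the parameters need not stay bounded. The diagonalization in Appendix A.2 is in the spirit of the Hadamard initialization of Garrod et al. (2025).

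## 7 Discussion and limitations

**Three phases, three causes.** In the setting of Theorem 2, the overshoot occurs because the blocks are the leading singular directions of the data. The decay occurs because contexts within a block must be told apart. The recovery occurs because ruling out the other blocks never finishes. An explanation of recovery must therefore use more than the entropies of the language.

**Limitations.** Real models are much narrower than Assumption 1 requires, share parameters across contexts, and use adaptive optimizers. We have not shown that this mechanism is the one operating in their checkpoints. Theorem 2 proves a large fall in odds, which can be a small fall in share. Deep troughs are proved only for the examples of Corollary 1. The strict decline in Theorem 3(a) uses orthogonal initialization.

**Outlook.** The mechanism suggests an experiment. Smooth the targets within categories while holding their entropy fixed, and test whether the late share changes. On the theory side, it remains open whether $\Omega\asymp\log t$ for every block language.

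## Appendix A. Deferred proofs

### A.1 Proof of Lemma 2

Throughout, $t$ is large and constants may depend on the initialization. Note that $\ell\ge u>0$.

**A first rate.** Lemma 1 gives $-\dot\ell\ge\mu g^2\gtrsim\ell^2$. Thus $\ell\lesssim1/t$ and $\Lambda\ge\log t-O(1)$. Choose $c$ outside and $c'$ inside the support of some context $i$. Then $q_i(c)\lesssim\ell$ and $q_i(c')\gtrsim1$, so $(w_{c'}-w_c)^\top h_i\ge\Lambda-O(1)$. Hence $R\gtrsim\Lambda$.

**The radial velocity.** By (3), $\dot R=4D$, where

$$
D=\langle G,Z\rangle=\sum_{i,c}\pi_i\big(p_i(c)-q_i(c)\big)\log\frac{q_i(c)}{\nu_c}.
$$

The terms with $p_i(c)>0$ total $O(g)$. In the other terms, the weights $\pi_iq_i(c)/u$ form a probability vector of bounded entropy. Those terms therefore total $u\log(1/u)+O(u)$. The function $x\log(1/x)$ is $\frac12$-Hölder on bounded intervals, and $|\ell-u|\lesssim g^2$. It follows that

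$$
D=\ell\Lambda+O(g). \tag{7}
$$

Lemma 1(ii) and Cauchy–Schwarz give

$$
\ell\dot\Lambda=\|\dot\Theta\|_F^2\ge\max\Big\{\mu g^2,\ \frac{\dot R^2}{4R}\Big\},\qquad \frac{\dot R^2}{4R}=\frac{\dot RD}{R}=\frac{4D^2}{R}. \tag{8}
$$

**The norm follows the log-loss.** If $g\le\ell\Lambda^{2/3}$, then (7) gives $D/\ell\ge\Lambda-O(\Lambda^{2/3})>0$. By (8),

$$
\dot R/R\le\dot\Lambda\big(\Lambda^{-1}+O(\Lambda^{-4/3})\big). \tag{9}
$$

If instead $g>\ell\Lambda^{2/3}$, then

$$
\dot R\lesssim\ell\Lambda+g\lesssim(g^2/\ell)\,\Lambda^{-1/3}\lesssim\dot\Lambda\,\Lambda^{-1/3}.
$$

Dividing by $R\gtrsim\Lambda$ again gives (9). Since $\Lambda^{-4/3}$ is integrable at infinity, integrating (9) yields $R\lesssim\Lambda$.

**The improved rate.** If $g\ge\ell\sqrt\Lambda$, the first bound in (8) gives $-\dot\ell\gtrsim\ell^2\Lambda$. Otherwise (7) gives $D\ge\ell\Lambda/2$, and the second bound gives the same conclusion. Thus $\frac d{dt}(1/\ell)\gtrsim\log t$, so $\ell\lesssim1/(t\log t)$. Therefore

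$$
\int_t^{2t}\|\dot\Theta\|_F\le\sqrt{t\,\ell(t)}\lesssim(\log t)^{-1/2}.
$$

Summing over dyadic intervals gives $\int_0^t\|\dot\Theta\|_F\lesssim\sqrt{\log t}$. This implies $R\lesssim\log t$ and, by Lemma 1(ii), $\int_0^tg\lesssim\sqrt{\log t}$. Together with $R\gtrsim\Lambda\gtrsim\log t$, this proves the lemma. ∎

### A.2 Proof of Theorem 3

**Diagonalization.** Here we drop the common factor $(Km)^{-1/2}$ from $W$ and $H$. Then $Z$ is the logit matrix and $G_{ci}=p_i(c)-q_i(c)$. With $P=WW^\top$ and $Q=HH^\top$,

$$
\dot Z=GQ+PG,\qquad \dot P=GZ^\top+ZG^\top,\qquad \dot Q=G^\top Z+Z^\top G.
$$

Initially $Z=0$ and $P=Q=\varepsilon I$.

Let $\mathcal A$ be spanned by the all-ones matrix $J$ and the block-diagonal matrices with $K$ equal circulant blocks. This is a commutative algebra, closed under transposition. Also, $Z\in\mathcal A$ implies $G\in\mathcal A$. By uniqueness of solutions, $Z$ and $P=Q$ stay in $\mathcal A$.

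On a common eigenspace, let $z,\gamma,e$ be the eigenvalues of $Z,G,Q$. Then $\dot z=2e\gamma$ and $\dot e=2\operatorname{Re}(\gamma\bar z)$, so $e=\sqrt{|z|^2+\varepsilon^2}$.

The mean-zero functions of the category form an eigenspace of dimension $K-1$. Write $x$ for the eigenvalue of $Z$ there, and put $X=\sqrt{x^2+\varepsilon^2}$. Each character $\chi\ne1$ gives an eigenspace of dimension $K$, with eigenvalue $z_\chi$. Taking traces of $Q$ over these spaces gives

$$
\Omega=\frac{(K-1)X}{K\sum_{\chi\ne1}\sqrt{|z_\chi|^2+\varepsilon^2}}. \tag{10}
$$

Let $v$ be the model probability of each token outside the context's category. Direct computation shows that $x/m$ is the mean in-category logit minus the out-of-category logit, and that

$$
\dot x=2Kmv\,X. \tag{11}
$$

**Part (b).** Since $\ell\to0$, the in-category logits converge to $\log f'$ up to a common shift. So the $z_\chi$ converge to the Fourier coefficients of $\log f'$. Also $v\asymp e^{-x/m}$ and $v\to0$, so $x\to\infty$. By (11), $\frac d{dt}e^{x/m}\asymp x$. As $x$ increases, this gives $t\lesssim e^{x/m}\lesssim tx$. Hence $x/\log t\to m$, and (10) gives the limit.

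**Part (a): a planar system.** Put $r=(m-1)/2$. The quadratic Gauss sum shows that each nontrivial character sums over the nonzero squares to $(-1\pm\mathrm i\sqrt m)/2$. All nontrivial Fourier coefficients of $f$ therefore have modulus

$$
\rho=\frac{\sqrt{m+1}}{m-1}<\frac12.
$$

Let $L$ be the zero-one matrix of supports, and let $J'$ be the block-diagonal all-ones matrix. The equal moduli imply $LL^\top\in\operatorname{span}(I,J')$. The flow consequently preserves the conditions $Z\in\operatorname{span}(L,J',J)$ and $Q\in\operatorname{span}(I,J',J)$.

Write $Z=\alpha L+\beta J'$ plus a multiple of $J$. Set $y=r\rho\alpha$ and $Y=\sqrt{y^2+\varepsilon^2}$. Then $|z_\chi|=|y|$, and

$$
x=\frac y\rho+m\beta,\qquad \Omega=\frac{K-1}{K(m-1)}\cdot\frac XY.
$$

Each impossible in-category token has model probability $e^\beta v$. By normalization, the coefficient of $L$ in $G$ is $mv(e^\beta+K-1)/r$. Change time by $ds=2Kmv\,dt$, and use primes for $s$-derivatives. The flow becomes

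$$
x'=X,\qquad y'=\psi Y,\qquad \psi=\rho\,\frac{e^\beta+K-1}{K},\qquad x(0)=y(0)=0.
$$

For small $s>0$ we have $x>y>0$. As long as this holds, the equation

$$
m\beta'=(X-Y)-\frac{e^\beta-1}{K}\,Y
$$

keeps $\beta\ge0$, which gives $x\ge y/\rho>y$. These inequalities therefore hold for all $s>0$.

**The limit.** The triangle inequality gives $X\le Y/\rho+m\beta$. Hence $m\beta'\le m\beta-(\psi-1)Y/\rho$. Since $Y\ge\varepsilon$, the right side is negative for large $\beta$, so $\beta$ is bounded. Lemma 2 gives $R\to\infty$, and thus $x\to\infty$. It follows that $X/Y\to1/\rho$, which is the stated limit.

**At most one turning point.** The derivative of $X/Y$ has the sign of

$$
F=\log(x/X)-\log(y/Y)-\log\psi.
$$

As $s\downarrow0$, $F\to2\log(1/\rho)>0$. At a zero of $F$, put $a=x/X=\psi y/Y$ and $\theta=e^\beta/(e^\beta+K-1)\in(0,1)$. Since $x>y$, we have $\psi>1$ there. This forces $e^\beta>K+1\ge3$, so $\beta>1$.

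At this zero, $X=a(x+\varepsilon^2/x)$ and $\psi Y=a(y+\varepsilon^2/y)$. Differentiating $F$ and using $x\ge y/\rho$,

$$
\begin{aligned}
\frac{F'}a&=\frac{\varepsilon^2}{x^2}-\frac{\varepsilon^2}{y^2}-\theta\Big(\beta+\frac{\varepsilon^2}{mx}-\frac{\varepsilon^2}{m\rho y}\Big)\\
&\le\theta\Big[-\beta+\varepsilon^2\Big(\frac1{m\rho y}-\frac{1-\rho^2}{y^2}\Big)\Big]\\
&\le\theta\Big[-\beta+\frac{\varepsilon^2}{4m^2\rho^2(1-\rho^2)}\Big].
\end{aligned}
$$

This is negative for $\varepsilon\le1$, because $m\rho>1$ and $\rho<\frac12$. Every zero of $F$ is thus a downward crossing, so there is at most one.

**The peak exists.** The matrix $G_0$ has singular value one on the mean-zero functions of the category, and singular values at most $\rho$ elsewhere. The proof of Theorem 2(a) uses only this fact and the vanishing of $U$ on category-constant features. It gives $\Omega(t_1)\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, this value exceeds the limit, so the turning point occurs. This proves (a).

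**Part (c).** Move a small mass between two points in the support of $f$. The resulting $\tilde f$ has $\mathsf H(\tilde f)<\mathsf H(f)=\log r$. Mix $\tilde f$ with weight $\eta$ of the uniform distribution on $\mathbb Z_m$. By continuity, some $\eta\in(0,1)$ restores the entropy to $\log r$, and this mixture $f'$ is strictly positive. Concavity of entropy gives

$$
\eta\le\frac{\log r-\mathsf H(\tilde f)}{\log m-\mathsf H(\tilde f)}.
$$

The right side tends to zero with the moved mass, so $f'$ can be taken arbitrarily close to $f$. ∎
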